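# A Short Proof of the Worst Case Delay and Utility Guarantees for Opportunistic Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of Neely's theorem on opportunistic scheduling with worst case delay guarantees. The assumptions are the original ones: bounded arrivals and service, concave non-decreasing utilities of finite slope, initially empty queues, and a drop allowance no smaller than the persistent service rate. We center the Lyapunov function at a utility slope chosen in hindsight. One telescoping sum then yields both the T-slot lookahead bound for arbitrary sample paths and the probability 1 bound for i.i.d. inputs, with no loss in the constants. The argument also covers multi-hop networks with approximate max-weight scheduling, provided each node can drop as much as it can receive.**

***Index Terms*— Queueing analysis, Lyapunov optimization, worst case delay, weak duality**

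## I. INTRODUCTION

Our aim is a simple proof of the main theorem of Neely [1, Theorem 1]. It states that one scheduling algorithm achieves: (i) worst case delay $O(V)$, (ii) utility within $O(T/V)$ of a $T$-slot lookahead policy in the long run, on every sample path, and (iii) utility within $O(1/V)$ of optimal, with probability 1, for i.i.d. inputs. Here $V>0$ is a parameter of the algorithm.

The proof of (ii) in [1] sums a $T$-slot drift lemma, which is stated there without proof (the technique is developed in [2][3]). This bounds the utility of certain auxiliary variables. Returning to actual throughput takes Jensen's inequality, a second telescoping sum, a virtual queue bound, and a Lipschitz estimate. The proof of (iii) is omitted in [1]. The standard method first shows that stationary randomized policies are optimal [3], then applies a probability 1 drift theorem [4], and then repeats the return to actual throughput. Work in [5] instead compares the drift with a dual function, which it relates to the optimum by convexification and strong duality.

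The proof below has a single drift inequality, already expressed in actual throughput. Claim (ii) follows from it by Cauchy–Schwarz, without any queue bound. Claim (iii) follows from it by averaging. We need no $T$-slot drift lemma, no separate conversion from auxiliary variables, no optimal stationary policy, and no strong duality.

The ingredients have precedents. Telescoping the squared distance to an arbitrary point is the regret calculation for online gradient descent [6], and queues are measured from an optimal Lagrange multiplier in [7]. Linearizing a concave objective in hindsight is used for online convex programming in [8]. Comparing queues with their values at the start of a frame is standard [2][3][5]. Weak duality is combined with martingales for online allocation in [9], and a martingale strong law is the main tool of [4]. Our delay argument condenses the one in [1]. The contribution here is the combination, which removes the steps listed above. No cited result is used as a step in a proof.

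Section II proves the one-hop theorem. Section III treats multi-hop networks.

## II. ONE-HOP NETWORKS

The model and algorithm are those of [1]. There are $M$ queues and slots $t\in\{0,1,2,\ldots\}$. The *input* on slot $t$ is $\omega(t)=(A(t),S(t))$, consisting of arrivals $A_m(t)\in[0,A_m^{max}]$ and a channel state. A resource allocation $\alpha\in\mathcal A_S$ gives rates $\hat\mu_m(\alpha,S)\in[0,\mu_m^{max}]$. Let $\mathcal B(S)$ be the convex hull of these rate vectors.

An *action* $a=(R,\mu,D,\gamma)$ lists admissions, service rates, drops, and auxiliary variables. It is *admissible* for $\omega=(A,S)$ if $\mu\in\mathcal B(S)$ and, for all $m$:

$$0\le R_m\le A_m,\qquad 0\le D_m\le D_m^{max},\qquad 0\le\gamma_m\le A_m^{max}$$

Fix constants $0\le\epsilon_m\le D_m^{max}$ and write $[x]^+=\max[x,0]$. The state $\Theta(t)=(Q(t),Z(t),Y(t))$ starts at zero. With all right-hand sides evaluated on slot $t$, it evolves by:

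$$\begin{aligned}
Q_m(t+1)&=[Q_m-\mu_m-D_m]^++R_m\\
Z_m(t+1)&=[Z_m+z_m]^+\\
Y_m(t+1)&=[Y_m+\gamma_m-R_m]^+
\end{aligned}\tag{1}$$

where $z_m=\epsilon_m-\mu_m-D_m$ if $Q_m>0$, and $z_m=-\mu_m^{max}-D_m$ if $Q_m=0$. Data in $Q_m$ is served and dropped in FIFO order. The queues $Z_m$ and $Y_m$ are virtual.

### A. Utility and the Two Benchmarks

Let $g_m$ be continuous, concave, and non-decreasing on $[0,A_m^{max}]$, with maximum slope $\nu_m<\infty$. Fix $\beta\ge1$ and define:

$$\phi(r,d)\triangleq\sum_m[g_m(r_m)-\beta\nu_md_m],\qquad U(n)\triangleq\phi(\bar r(n),\bar d(n))$$

where $\bar r(n)$ and $\bar d(n)$ are the averages of the algorithm's $R(t)$ and $D(t)$ over $0\le t<n$. Both benchmarks are suprema of $\phi(r,d)$ over averages $(r,\mu,d)$ of admissible decisions, subject to:

$$r_m\le\mu_m+d_m,\qquad\epsilon_m\le\mu_m+d_m\qquad\forall m\tag{2}$$

- For the lookahead utility $util_k^*(T)$, the averages are over the frame $\{kT,\ldots,kT+T-1\}$. The inputs of the frame are known in advance, and the drop vector is constant on the frame.
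- For the infinite horizon utility $util^*$ under i.i.d. inputs, $(r,\mu,d)$ is any limit point of the expected time averages of any policy. By bounded convergence, this includes time averages that are attained with probability 1. The policy may even know the future.

### B. The Dynamic Algorithm

Fix $V>0$. Given the current state and input, the algorithm decides as follows.

- (Transmission) Use the rates of an $\alpha\in\mathcal A_S$ that maximizes $\sum_m[Q_m+Z_m1_{\{Q_m>0\}}]\hat\mu_m(\alpha,S)$.
- (Admission) Set $R_m=A_m$ if $Q_m\le Y_m$, and $R_m=0$ otherwise.
- (Dropping) Set $D_m=D_m^{max}$ if $Q_m+Z_m>V\beta\nu_m$, and $D_m=0$ otherwise.
- (Auxiliary Variables) Let $\gamma_m$ maximize $Vg_m(\gamma_m)-Y_m\gamma_m$ on $[0,A_m^{max}]$.

As is implicit in [1], the transmission maximum is attained, and the decision rules are measurable and do not use future inputs.

For a state $q=(Q,Z,Y)\ge0$, define the *score* of an action as:

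$$V\phi(\gamma,D)-\sum_m\big[Q_m(R_m-\mu_m-D_m)+Z_mz_m+Y_m(\gamma_m-R_m)\big]\tag{3}$$

Let $F(q,\omega)$ be the score of the algorithm's action. The four rules separately maximize the terms of (3) in $\mu$, $R$, $D$, and $\gamma$. The term in $\mu$ is linear, so passing to $\mathcal B(S)$ does not raise its maximum. Thus $F(q,\omega)$ is the largest score of any admissible action. Since $z_m\le\epsilon_m-\mu_m-D_m$ always holds, every admissible $a$ satisfies:

$$F(q,\omega)\ge V\phi(\gamma,D)-q\cdot x(a)\tag{4}$$

where $x(a)\triangleq(R-\mu-D,\ \epsilon-\mu-D,\ \gamma-R)$.

Define $c_m\triangleq\mu_m^{max}+D_m^{max}$ and:

$$B\triangleq\sum_m\big[(A_m^{max})^2+c_m^2\big]$$

Because $\epsilon_m\le c_m$, this equals the constant in [1, eq. (17)]. In both $x(a)$ and $\Theta(t+1)-\Theta(t)$, the three coordinates for user $m$ have magnitudes at most $\max[A_m^{max},c_m]$, $c_m$, and $A_m^{max}$. Hence, in the Euclidean norm:

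$$\|x(a)\|\le\sqrt{2B},\qquad\|\Theta(t+1)-\Theta(t)\|\le\sqrt{2B}\tag{5}$$

### C. A Lyapunov Function Centered in Hindsight

*Lemma 1:* (Scores Bound Utility) On every sample path, and for every $n\ge1$:

$$U(n)\ge\frac1{Vn}\sum_{t=0}^{n-1}F(\Theta(t),\omega(t))-\frac BV-\frac{V\|\nu\|^2}{2n}\tag{6}$$

*Proof:* Fix the path and $n$, and write $\bar r=\bar r(n)$. Let $y_m\in[0,V\nu_m]$ be a one-sided derivative of $Vg_m$ at $\bar r_m$. By concavity, for all $\gamma$ and $D$:

$$V\phi(\gamma,D)\le V\phi(\bar r,D)+y\cdot(\gamma-\bar r)\tag{7}$$

Define $L(t)\triangleq\frac12\|\Theta(t)-(0,0,y)\|^2$. Squaring (1) gives:

$$\begin{aligned}
Q_m(t+1)^2-Q_m^2&\le2Q_m(R_m-\mu_m-D_m)+(A_m^{max})^2+c_m^2\\
Z_m(t+1)^2-Z_m^2&\le2Z_mz_m+c_m^2\\
(Y_m(t+1)-y_m)^2-(Y_m-y_m)^2&\le2(Y_m-y_m)(\gamma_m-R_m)+(A_m^{max})^2
\end{aligned}$$

The first line uses $([Q-b]^++R)^2\le(Q-b)^2+2QR+R^2$ for $Q,b,R\ge0$. The others use $|[w]^+-p|\le|w-p|$ for $p\ge0$. Sum over $m$, divide by 2, and apply (3) and then (7):

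$$\begin{aligned}
L(t+1)-L(t)+F(\Theta(t),\omega(t))&\le B+V\phi(\gamma(t),D(t))-y\cdot(\gamma(t)-R(t))\\
&\le B+V\phi(\bar r,D(t))+y\cdot(R(t)-\bar r)
\end{aligned}$$

The auxiliary variables have cancelled. The last expression is affine in $(R(t),D(t))$, so its sum over $0\le t<n$ is exactly $nB+nVU(n)$. Since $L(n)\ge0$ and $L(0)\le V^2\|\nu\|^2/2$, we obtain (6). □

The center $y$ depends on the future. This is harmless, because the calculation is made on a fixed path and $y$ does not appear in (6).

### D. Algorithm Performance

Define:

$$Y_m^{max}\triangleq V\nu_m+A_m^{max},\qquad Q_m^{max}\triangleq V\nu_m+2A_m^{max},\qquad Z_m^{max}\triangleq V\beta\nu_m+\epsilon_m$$

*Theorem 1:* (Neely [1]) Suppose $0\le\epsilon_m\le D_m^{max}$ for all $m$, all queues start empty, and the above algorithm is run with $V>0$. Then:

(a) For all $t$, the queues $Y_m(t)$, $Q_m(t)$, $Z_m(t)$ are at most $Y_m^{max}$, $Q_m^{max}$, $Z_m^{max}$, respectively. If $\epsilon_m>0$, all data admitted to queue $m$ is served or dropped within $W_m^{max}\triangleq\lceil(Q_m^{max}+Z_m^{max})/\epsilon_m\rceil$ slots.

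(b) On every sample path, and for all positive integers $K$ and $T$:

$$U(KT)\ge\frac1K\sum_{k=0}^{K-1}util_k^*(T)-\frac{BT}V-\frac{V\|\nu\|^2}{2KT}$$

(c) If $\omega(t)$ is i.i.d. over slots, then with probability 1:

$$\liminf_{n\to\infty}U(n)\ge util^*-B/V$$

In [1], the last term subtracted in (b) is $\frac1{KT}\sum_m\nu_mY_m^{max}$. The term above is at most half of this, so (b) implies the original bound.

### E. Proof of Theorem 1

*Part (a).* Suppose a sequence starts at 0, rises by at most $b$ per slot, and cannot rise while it exceeds $h\ge0$. By induction it never exceeds $h+b$. We apply this three times.

- $Y_m$ rises by at most $A_m^{max}$. If $Y_m>V\nu_m$, then $Vg_m(\gamma_m)-Y_m\gamma_m$ is strictly decreasing in $\gamma_m$, so $\gamma_m=0$.
- $Q_m$ rises by at most $A_m^{max}$. If $Q_m>Y_m^{max}$, then $R_m=0$.
- $Z_m$ rises by at most $\epsilon_m$. If $Z_m>V\beta\nu_m$, then $D_m=D_m^{max}\ge\epsilon_m$.

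For the delay, fix $t$. The backlog $Q_m(t+1)$ includes all data admitted on slot $t$. Let $H(\tau)$ be the amount of this backlog still present at the start of slot $\tau$, and suppose $H(t+1+W)>0$.

On each slot $t+1,\ldots,t+W$ the queue is then non-empty, $H$ falls by exactly $\mu_m+D_m$ (by FIFO), and $Z_m$ has increment at least $\epsilon_m-\mu_m-D_m$. So $Z_m-H$ gains at least $\epsilon_m$ per slot. It starts at or above $-Q_m^{max}$ and ends strictly below $Z_m^{max}$. Hence $\epsilon_mW<Q_m^{max}+Z_m^{max}$, which rules out $W=W_m^{max}$.

*Part (b).* Let $s=kT$. Take any feasible lookahead decisions for frame $k$, with averages $(r,\mu,d)$, and complete them to actions $a^*(\tau)$ by setting $\gamma=r$. By (2), the sum of $x(a^*(\tau))$ over the frame is coordinatewise non-positive. By (4), (5), and Cauchy–Schwarz, each $\tau$ in the frame satisfies:

$$\begin{aligned}
F(\Theta(\tau),\omega(\tau))&\ge V\phi(r,d)-\Theta(\tau)\cdot x(a^*(\tau))\\
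&\ge V\phi(r,d)-\Theta(s)\cdot x(a^*(\tau))-2B(\tau-s)
\end{aligned}\tag{8}$$

Sum over the frame, use $\Theta(s)\ge0$, and take the supremum over the lookahead decisions:

$$\sum_{\tau=s}^{s+T-1}F(\Theta(\tau),\omega(\tau))\ge VT\,util_k^*(T)-BT(T-1)$$

Substituting this into (6) with $n=KT$ proves (b).

*Part (c).* Define $f(q)\triangleq\mathbb E[F(q,\omega(0))]$ for each deterministic $q\ge0$. Take any policy whose expected time averages converge, along a subsequence, to a triple $(r,\mu,d)$ satisfying (2). Complete its decisions to actions $a^*(t)$ by setting $\gamma=r$. Since $\omega(t)$ has the law of $\omega(0)$, taking expectations in (4) gives:

$$f(q)\ge\mathbb E\big[V\phi(r,D^*(t))-q\cdot x(a^*(t))\big]$$

The bracket is affine in $(R^*(t),\mu^*(t),D^*(t))$. Averaging over time along the subsequence and using (2) gives $f(q)\ge V\phi(r,d)$. Therefore:

$$f(q)\ge V\,util^*\qquad\forall q\ge0\tag{9}$$

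Now let $\xi(t)\triangleq F(\Theta(t),\omega(t))-f(\Theta(t))$. The history before slot $t$ determines $\Theta(t)$ and is independent of $\omega(t)$. So $\xi(t)$ has mean zero given this history. By (3) and part (a), the $\xi(t)$ are uniformly bounded. Their time average therefore tends to 0 with probability 1 (Appendix A recalls the proof). By (6) and (9):

$$U(n)\ge util^*-\frac BV+\frac1{Vn}\sum_{t=0}^{n-1}\xi(t)-\frac{V\|\nu\|^2}{2n}$$

Letting $n\to\infty$ proves (c). □

## III. MULTI-HOP NETWORKS

The same proof gives the multi-hop results [1, Lemma 5 and Theorem 2].

### A. Model and Algorithm

Session $m$ now has a source, a destination, and a set $\mathcal L^{(m)}$ of permitted links. There are queues $Q_i,Z_i$ for each pair $i=(v,m)$ such that node $v$ can store session $m$ data. For all other pairs, including destinations, set $Q_i=Z_i=0$. The variables $R_m$, $\gamma_m$, $Y_m$ are as before.

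An admissible action has drops $D_i\in[0,D_i^{max}]$ and link rates $\mu_{vw}^{(m)}\ge0$ that vanish off $\mathcal L^{(m)}$. The totals $\sum_m\mu_{vw}^{(m)}$ must be dominated by a point of $\mathcal B(S)$, the convex hull of the link rate vectors $(\hat\mu_{vw}(\alpha,S))$. The outflow and inflow offered to queue $i=(v,m)$ are:

$$\mu_i\triangleq\sum_w\mu_{vw}^{(m)},\qquad I_i\triangleq\sum_w\mu_{wv}^{(m)}+1_{\{v=source(m)\}}R_m$$

Total link rates out of and into node $v$ are bounded by $\mu_v^{max,out}$ and $\mu_v^{max,in}$. Put $\mu_i^{max}\triangleq\mu_v^{max,out}$ and $I_i^{max}\triangleq\mu_v^{max,in}+1_{\{v=source(m)\}}A_m^{max}$.

The queues $Q_i,Z_i$ follow (1) with a common $\epsilon>0$. In the update of $Q_i$, the admission term is replaced by the actual inflow, which lies in $[0,I_i]$. The utility is:

$$\phi(r,d)\triangleq\sum_mg_m(r_m)-\sum_{i=(v,m)}\beta\nu_md_i$$

The algorithm keeps the earlier rules for auxiliary variables, admission (using the source queue), and dropping (at every queue). For $(v,w)\in\mathcal L^{(m)}$ define:

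$$J_{vw}^{(m)}\triangleq Q_{(v,m)}+Z_{(v,m)}1_{\{Q_{(v,m)}>0\}}-Q_{(w,m)}$$

Let $J_{vw}$ be the maximum of 0 and these weights. For a fixed $\theta\in(0,1]$, the algorithm picks an $\alpha$ for which $\sum_{v,w}J_{vw}\hat\mu_{vw}(\alpha,S)$ is at least $\theta$ times its supremum. Each link gives its whole rate to a permitted session of weight $J_{vw}$, and idles if there is none.

### B. Multi-Hop Performance

Call admissible decisions on a frame *$\epsilon'$-feasible* if the drop vector is a constant $d$ and, for every $i$, the frame average of $\mu_i+d_i$ is at least $\epsilon'$ and at least the frame average of $I_i$.

This is the analogue of the one-hop lookahead problem. The multi-hop problem as printed in [1] omits the bound $R_m\le A_m$ and the factor $1/T$ in the $\epsilon$ constraint, and has an extra factor $V$ in the objective. We read these as misprints.

*Theorem 2:* (Neely [1]) Suppose all queues start empty and $D_i^{max}\ge\max[\epsilon,I_i^{max}]$ for all $i$. Then on every sample path:

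(a) For $i=(v,m)$ and all $t$, we have $Q_i(t)\le V\beta\nu_m+I_i^{max}$ and $Z_i(t)\le V\beta\nu_m+\epsilon$. Also $Y_m(t)\le Y_m^{max}$. Data stays in queue $i$ for at most $\lceil(2V\beta\nu_m+I_i^{max}+\epsilon)/\epsilon\rceil$ slots.

(b) For each frame $k<K$ of length $T$, take any $(\epsilon/\theta)$-feasible decisions, with average admissions $r_k^*$ and drops $d_k^*$. Then:

$$U(KT)\ge\frac1K\sum_{k=0}^{K-1}\phi(\theta r_k^*,\theta d_k^*)-\frac{CT}V-\frac{V\|\nu\|^2}{2KT}$$

where $2C\triangleq\sum_i[(I_i^{max})^2+2(\mu_i^{max}+D_i^{max})^2]+\sum_m(A_m^{max})^2$.

*Proof:* (a) The queue $Q_i$ rises by at most $I_i^{max}$ per slot. If $Q_i(t)>V\beta\nu_m$, then $D_i\ge I_i^{max}$, so $Q_i(t+1)\le\max[Q_i(t),I_i^{max}]$. The bound on $Q_i$ follows by induction. The arguments for $Z_i$, $Y_m$, and delay are unchanged.

(b) In the score (3) and in $x(a)$, index the $Q$ and $Z$ coordinates by $i$, and use $I_i-\mu_i-D_i$ in the $Q$ coordinate. Then (5) holds with $C$ in place of $B$. So does Lemma 1, with $F$ denoting the score of the action actually taken, because its proof does not use maximality.

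Let $a^*(\tau)$ be the given decisions on frame $k$, completed by $\gamma=r_k^*$. The scaled action $\theta a^*(\tau)$ is admissible. The link rates enter the score as $\sum J_{vw}^{(m)}\mu_{vw}^{(m)}$. The algorithm obtains at least $\theta$ times the supremum of this sum, and it maximizes the other terms exactly. Hence (4) holds for $\theta a^*(\tau)$.

By $(\epsilon/\theta)$-feasibility, the sum of $x(\theta a^*(\tau))$ over the frame is coordinatewise non-positive. Apply (8) to $\theta a^*(\tau)$, sum over the frames, and substitute into (6). □

If the permitted routes have bounded hop count, adding the delays in (a) along a route bounds the end-to-end delay.

## IV. CONCLUSIONS

Centering the Lyapunov function at the utility slope of the realized throughput makes the auxiliary variables cancel on every slot. What remains is one inequality between achieved utility and the algorithm's per-slot scores. Under the assumptions of [1], the lookahead, probability 1, and multi-hop utility guarantees each follow from a short lower bound on those scores.

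## V. APPENDIX A — THE STRONG LAW USED IN PART (c)

This argument is classical. Suppose $|\xi(t)|\le b$ and each $\xi(t)$ has mean zero given its predecessors. Let $X_n=\sum_{t<n}\xi(t)$. The terms are orthogonal, so $\mathbb E[X_n^2]\le b^2n$ and:

$$\mathbb E\sum_{j\ge1}(X_{j^2}/j^2)^2\le\sum_{j\ge1}b^2/j^2<\infty$$

Thus $X_{j^2}/j^2\to0$ with probability 1. For $j^2\le n<(j+1)^2$ we have $|X_n-X_{j^2}|\le2jb$, so $X_n/n\to0$ with probability 1. □
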